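\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\newcommand{\lr}[1]{\left(#1\right)}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\Hp}{H_\varphi}

\newtheorem*{fact}{Fact}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{de}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{xmpl}{Example}

\title[Exact error for multiplication operators]{Exact minimax error and
the limits of adaptation for ill-posed problems with multiplication operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
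Math\'e, Nair and Hofmann bounded the regularization error for multiplication
equations whose data are perturbed by a centered process of unit variance. We
replace their bound by an identity. For every multiplier, every index function
and every noise level, we find the smallest error that any method, linear or
not, can guarantee for this class of noise. It is attained by Pinsker's filter.
Linear methods remain exactly optimal when deterministic noise is added. We then
show that every method is dominated, on all source sets at once, by spectral
cut-off with one non-random parameter, up to the sharp factor~$2$. In particular,
adaptation to unknown power-type smoothness is impossible for moderately
ill-posed problems. Under any additional convex moment condition on the noise,
we describe up to constants all error bounds that can hold simultaneously.
Deconvolution and the backward heat equation serve as examples.
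\end{abstract}
\maketitle

\section{Introduction, background}\label{sec:intro}

Let $A$ be a bounded, self-adjoint, positive and injective operator in a real
separable Hilbert space. If its range is not closed, then the equation $Ax=y$ is
ill-posed. By the spectral theorem~\cite{Halmos}, a unitary map turns $A$ into
the multiplication by a function $b$ in $L^2:=L^2(S,\Sigma,\mu)$, where
$\mu\ne0$ is $\sigma$-finite and $0<b\le\bar b:=\norm{b}_\infty$. Compact and
non-compact operators thus lead to the same task, the recovery of $f\in L^2$ from
\begin{equation}\label{eq:model}
 g^\delta(s)=b(s)f(s)+\delta\xi_s,\qquad s\in S,
\end{equation}
with noise level $\delta>0$.

This reduction was used for statistical problems by Cavalier~\cite{Cavalier}.
A regularization theory for~\eqref{eq:model} under general source conditions is
due to Math\'e, Nair and Hofmann~\cite{MNH}. They call $\xi$ white noise if
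$\E\xi_s=0$ and $\E\xi_s^2=1$ for all $s$, and they introduce the
\emph{statistical effective ill-posedness}
\[
 D(\alpha):=\Big(\int_{\set{b>\alpha}}b^{-2}\,d\mu\Big)^{1/2},\qquad\alpha\ge0 .
\]
Their main result is the following.

\begin{fact}[{\cite[Prop.~4]{MNH}}]
Let $b$ vanish at infinity, that is, $\mu(b>\alpha)<\infty$ for all $\alpha>0$,
and let $\varphi$ be an index function. Let $(\Phi_\alpha)$ be a regularization
with $\Phi_\alpha=0$ on $[0,\alpha]$, $\abs{1-t\Phi_\alpha(t)}\le C_0$ and
$\abs{1-t\Phi_\alpha(t)}\varphi(t)\le C_\varphi\varphi(\alpha)$. If
$f=\varphi(b)v$ with $\norm v\le1$, then
\[
 \E\norm{f-\Phi_\alpha(b)g^\delta}^2\le
 C_\varphi^2\varphi(\alpha)^2+(C_0+1)^2\delta^2D(\alpha)^2 .
\]
If $\alpha_*$ solves $\varphi(\alpha)=\delta D(\alpha)$, then the root mean
squared error for this parameter is at most
\begin{equation}\label{eq:MNH}
 \sqrt2\max\set{C_\varphi,C_0+1}\,\varphi(\alpha_*).
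\end{equation}
\end{fact}

This bound is uniform in the solution and in the law of the noise. It leaves
open what the smallest such bound is, and whether a data-driven method can
dispense with the knowledge of $\varphi$.

Both questions have been studied extensively for compact operators and
independent Gaussian noise. There Pinsker~\cite{Pinsker} found the best linear
method and proved that it is asymptotically optimal under regularity
conditions; see~\cite{Allard} for a recent analysis. At a fixed noise level,
linear methods are known to be optimal up to constants~\cite{DLM}. For general
source conditions, Ding and Math\'e~\cite{DM} showed that spectral cut-off,
tuned to $\varphi$, is optimal up to the factor $2.2$. Adaptation is free of cost
for moderately ill-posed problems~\cite{CT,LW}, and it may cost a logarithm for
severely ill-posed ones~\cite{Tsybakov}. Without Gaussianity, adaptive rates in
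probability were obtained in~\cite{Jahn}. The worst case over a class of dependent
noises was studied for signal detection in~\cite{MS}, and it is shown
in~\cite{KG} that correlation can obstruct adaptation to sparsity in
expectation. For deterministic noise, linear methods are exactly
optimal~\cite{MM}.

We answer both questions for the noise class of~\cite{MNH}, without conditions
on $\mu$, $b$ or $\varphi$. By Theorem~\ref{thm:exact}, the minimax squared
error over all methods equals
\[
 \min_{\alpha}\Big\{\varphi(\alpha)^2+\delta^2\int_{\set{b>\alpha}}
 \Big(1-\frac{\varphi(\alpha)}{\varphi(b)}\Big)^2\frac{d\mu}{b^2}\Big\}
\]
for every $\delta>0$. This is Pinsker's expression for the best linear method;
the point is that nonlinear methods gain nothing here. By
Theorem~\ref{thm:domination}, for every method there is one number $\alpha$
such that its error is at least
$\frac12(\varphi(\alpha)^2+\delta^2D(\alpha)^2)^{1/2}$ for all $\varphi$
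simultaneously. This is a converse to the Fact, and the constant is sharp.
Theorem~\ref{thm:moments} determines how much adaptation becomes possible when
further moments of the noise are bounded.

Section~\ref{sec:notation} fixes the setting and provides three lemmas. The
theorems are stated and proved in Section~\ref{sec:error}. In
Section~\ref{sec:op-eqns} they are applied to compact operators, to
deconvolution and to a final value problem.

\section{Notation and auxiliary results}\label{sec:notation}

All functions are real valued, and $\norm\cdot$ is the norm of $L^2$. We put
\[
 \sigma:=\delta/b,\qquad\text{so that}\qquad
 \delta^2D(\alpha)^2=\int_{\set{b>\alpha}}\sigma^2\,d\mu .
\]
The function $D\colon[0,\infty)\to[0,\infty]$ is non-increasing and right
continuous, and $D(\bar b)=0$. It is finite on $(0,\infty)$ if and only if $b$
vanishes at infinity.

\subsection{Noise and solution smoothness}

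We allow for a requirement of uncorrelatedness, which makes the lower bounds
stronger. Fix any finite or countable measurable partition $\Pi$ of $S$.

\begin{de}[white noise]
The class $\cN$ consists of all jointly measurable processes $(\xi_s)_{s\in S}$
with $\E\xi_s=0$ and $\E\xi_s^2=1$ for all $s$, and with $\E\xi_s\xi_{s'}=0$
whenever $s$ and $s'$ lie in different cells of $\Pi$.
\end{de}

For $\Pi=\set S$ this is the noise of~\cite[Def.~5]{MNH}. For $S=\mathbb N$,
partitioned into points, it is noise with identity covariance. All results hold
for every $\Pi$. By a \emph{random sign} we mean a process $\rho$ that is
constant on each cell of $\Pi$, with independent values, uniform on
$\set{-1,1}$, on different cells.

An \emph{index function} is a continuous, strictly increasing function
$\varphi$ on $[0,\infty)$ with $\varphi(0)=0$. Its source set is
\[
 \Hp:=\set{\varphi(b)v:\ \norm v\le1},
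\]
and we write $H_p$ if $\varphi(t)=t^p$. A non-empty set $\cF\subset L^2$ is
\emph{solid} if $f\in\cF$ and $\abs{f'}\le\abs f$ imply $f'\in\cF$. Source sets
are solid.

\subsection{Reconstruction methods}

\begin{de}[method, error]
A method is a Borel map $T$ from the space of measurable functions, with local
convergence in measure, to $L^2$. Its error is given by
\[
 e(T,f)^2:=\sup_{\xi\in\cN}\E\norm{T(bf+\delta\xi)-f}^2,\qquad
 e(T,\cF):=\sup_{f\in\cF}e(T,f).
\]
The minimax error is $e^*(\varphi,\delta):=\inf_Te(T,\Hp)$.
\end{de}

Methods may depend on $b$ and $\delta$. They include all regularization schemes
with measurable a posteriori parameter choices. When a method is defined by a
formula, it returns $0$ if the formula does not yield an element of $L^2$.

Let $\cK$ be the set of measurable functions $h\colon S\to[0,1]$. The linear
method $T_hg:=hg/b$, with $h\in\cK$ and $\norm{h\sigma}<\infty$, has the error
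\begin{equation}\label{eq:linear}
 e(T_h,f)^2=\norm{(1-h)f}^2+\norm{h\sigma}^2 .
\end{equation}
Spectral cut-off corresponds to $h=\chi_{\set{b>\alpha}}$. Its squared error on
$\Hp$ is at most $\varphi(\alpha)^2+\delta^2D(\alpha)^2$.

\subsection{Tools for lower bounds}

The first lemma is a version of the minimax theorem, cf.~\cite{Fan}. We include
the proof because infinite values occur.

\begin{lem}\label{lem:dual}
For $i$ in an arbitrary index set, let $c_i\in[0,\infty)$ and
$L_i(h)=\int\ell_i(s,h(s))\,d\mu(s)$. Suppose that $\ell_i\ge0$ is measurable,
that it is convex and continuous in its second argument, and that
$L_i(0)<\infty$. If
\[
 \inf_{h\in\cK}\sum_i\pi_iL_i(h)\le\sum_i\pi_ic_i
\]
for all finite convex combinations, then there is $h\in\cK$ with
$L_i(h)\le c_i$ for all $i$.
\end{lem}

\begin{proof}
Let $\mu_0$ be a finite measure equivalent to $\mu$. For $\eta>0$ the sets
$\set{h\in\cK: L_i(h)\le c_i+\eta}$ are convex and bounded in $L^2(\mu_0)$, and
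they are closed by Fatou's lemma. Hence they are weakly compact. It suffices to
show that for each $\eta$ any finitely many of them, say for $i=1,\dots,n$,
intersect.

If they do not, then the non-empty convex set
\[
 X:=\bigcup_{h\in\cK}\set{x\in\R^n:\ x_i\ge L_i(h)-c_i,\ i=1,\dots,n}
\]
is disjoint from $(-\infty,\eta)^n$. Separation gives a probability vector
$\pi$ with $\sum\pi_ix_i\ge\eta$ on $X$. Since $x_i\ge-c_i$ on $X$, we can mix
$\pi$ with a small multiple of the uniform vector to obtain positive weights
with $\sum\pi_ix_i\ge\eta/2$ on $X$. Then $\sum\pi_i(L_i(h)-c_i)\ge\eta/2$ for
all $h\in\cK$, including those with some $L_i(h)=\infty$. This contradicts the
hypothesis.
\end{proof}

The exact constant comes from noise for which the datum at each point takes
only two values, so that every function of it is affine. The use of two-point
laws in nonparametric minimax problems goes back to Hodges and
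Lehmann~\cite{HL}.

\begin{lem}\label{lem:two}
Let $f\in L^2$, and let $u\colon S\to[0,\infty)$ be measurable. Every method $T$
satisfies
\[
 \sup_{\abs\theta\le1}\ \sup_{\xi\in\cN}
 \E\norm{T(b\theta u+\delta\xi)-\theta f}^2
 \ge\int\frac{\sigma^2f^2}{\sigma^2+u^2}\,d\mu ,
\]
where $\theta$ runs through the measurable functions $S\to[-1,1]$.
\end{lem}

\begin{proof}
Let $0<\lambda<1$. Choose a measurable $\theta_0\colon S\to[\lambda,1]$ such
that $\tau:=\theta_0u/\sigma$ takes its values in
$\set0\cup\set{\lambda^k:k\in\mathbb Z}$. Let $(S_i)$ be a countable refinement
of $\Pi$ with $\tau=\tau_i$ on $S_i$. Take independent pairs $(x_i,y_i)$ of
uniformly distributed signs with
\[
 \E x_iy_i=\tau_i(1+\tau_i^2)^{-1/2}.
\]
Given one sign of a pair, the other has mean $\tau_i(1+\tau_i^2)^{-1/2}$ times
the given sign, and variance $(1+\tau_i^2)^{-1}$. Put $x:=\sum x_i\chi_{S_i}$,
$y:=\sum y_i\chi_{S_i}$ and
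\[
 \theta:=x\theta_0,\qquad \xi:=y\sqrt{1+\tau^2}-x\tau .
\]
Conditionally on $x$, the process $\xi$ is centered, has unit variance, and has
independent values on different cells $S_i$. Thus its conditional law is that
of an element of $\cN$.

The data $b\theta u+\delta\xi=\delta y\sqrt{1+\tau^2}$ depend on $y$ only.
Therefore the mean squared error, averaged over $x$, is at least
\[
 \E\norm{\theta f-\E(\theta f\mid y)}^2=\int\frac{\theta_0^2f^2}{1+\tau^2}\,d\mu
 \ge\lambda^2\int\frac{\sigma^2f^2}{\sigma^2+u^2}\,d\mu .
\]
Let $\lambda\to1$.
\end{proof}

The limits of adaptation come from noise that imitates the solution.

\begin{lem}\label{lem:swap}
Let $F$ and $F'$ be independent copies of a centered, square integrable random
element of $L^2$. Let the process $V$ be independent of $(F,F')$. Every method
$T$ satisfies
\[
 \E\norm{T(bF+bF'+V)-F}^2\ge\tfrac12\E\norm F^2 .
\]
\end{lem}

\begin{proof}
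The element $Z:=T(bF+bF'+V)$ is symmetric in $F$ and $F'$. Hence
\[
 2\E\norm{Z-F}^2=\E\lr{\norm{Z-F}^2+\norm{Z-F'}^2}
 \ge\tfrac12\E\norm{F-F'}^2=\E\norm F^2.\qedhere
\]
\end{proof}

\section{Error analysis}\label{sec:error}

\subsection{Optimality of linear methods}

Deterministic and white noise are treated separately in~\cite{MNH}. We begin
with their superposition. For a deterministic noise level $\varepsilon\ge0$, the
largest bias of $T_h$ is
\[
 B_\varepsilon(h):=\sup\set{\norm{(1-h)f+\varepsilon h\zeta/b}:\
 f\in\Hp,\ \norm\zeta\le1}.
\]

\begin{prop}\label{prop:mixed}
For every index function $\varphi$ and all $\varepsilon\ge0$, $\delta>0$,
\[
 \inf_T\sup_{\substack{f\in\Hp,\ \norm\zeta\le1\\ \xi\in\cN}}
 \E\norm{T(bf+\varepsilon\zeta+\delta\xi)-f}^2
 =\min_{h\in\cK}\set{B_\varepsilon(h)^2+\norm{h\sigma}^2}.
\]
The infimum is attained by $T_h$ for any minimizer $h$.
\end{prop}

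\begin{proof}
Denote the left hand side by $c$. The method $T=0$ shows that $c<\infty$. The
expression in braces, when finite, is the largest mean squared error of $T_h$.
So it suffices to find $h\in\cK$ for which it is at most $c$.

For non-negative $f\in\Hp$ and non-negative $\zeta$ with $\norm\zeta\le1$, put
$a:=\varepsilon\zeta/b$ and
\[
 L_{f,\zeta}(h):=\int\big[((1-h)f+ha)^2+h^2\sigma^2\big]\,d\mu .
\]
We claim that
\begin{equation}\label{eq:claim}
 \inf_{h\in\cK}L_{f,\zeta}(h)\le c .
\end{equation}
Define three functions pointwise by
\[
 (f_0,u,h):=\begin{cases}
 (f,\ 0,\ 0), & f\le a,\\[2pt]
 \Big(f,\ f-a,\ \dfrac{f(f-a)}{\sigma^2+(f-a)^2}\Big),
   & f>a,\ a(f-a)\le\sigma^2,\\[8pt]
 (a+\sigma^2/a,\ \sigma^2/a,\ 1), & a(f-a)>\sigma^2 .
 \end{cases}
\]
In each case $0\le h\le1$, $0\le f_0\le f$ and $\abs{f_0-u}\le a$, and the
integrand of $L_{f,\zeta}(h)$ equals $\sigma^2f_0^2/(\sigma^2+u^2)$. For
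$\abs\theta\le1$ we therefore have $\theta f_0\in\Hp$ and
$b\theta u=b\theta f_0+\varepsilon\zeta'$ with $\abs{\zeta'}\le\zeta$.
Lemma~\ref{lem:two}, applied to $f_0$ and $u$, gives $L_{f,\zeta}(h)\le c$. This
proves~\eqref{eq:claim}.

Now take finitely many such pairs $(f_i,\zeta_i)$ and a probability vector
$\pi$. Then $f:=(\sum\pi_if_i^2)^{1/2}$ and $\zeta:=(\sum\pi_i\zeta_i^2)^{1/2}$
form a pair of the same kind. This is the quadratic convexity exploited
in~\cite{DLM}. The Cauchy--Schwarz inequality gives
$\sum\pi_if_i\zeta_i\le f\zeta$, and hence
$\sum\pi_iL_{f_i,\zeta_i}\le L_{f,\zeta}$. By~\eqref{eq:claim} and
Lemma~\ref{lem:dual}, one $h\in\cK$ satisfies $L_{f,\zeta}(h)\le c$ for all
pairs. The supremum in $B_\varepsilon(h)$ may be restricted to non-negative $f$
and $\zeta$, so $B_\varepsilon(h)^2+\norm{h\sigma}^2\le c$.
\end{proof}

\subsection{Exact error under white noise}

For $\varepsilon=0$ the minimization reduces to one variable. Let
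\[
 h_\alpha:=\Big(1-\frac{\varphi(\alpha)}{\varphi(b)}\Big)_+,\qquad
 \cP(\alpha):=\varphi(\alpha)^2+\delta^2\int\frac{h_\alpha^2}{b^2}\,d\mu .
\]
The method $T_{h_\alpha}$ is given by Pinsker's filter
$\Phi_\alpha(t)=t^{-1}(1-\varphi(\alpha)/\varphi(t))_+$. It is a regularization
as in the Fact, with $C_0=C_\varphi=1$.

\begin{thm}\label{thm:exact}
For every index function $\varphi$ and every $\delta>0$,
\[
 e^*(\varphi,\delta)^2=\min_{0\le\alpha\le\bar b}\cP(\alpha),
\]
and $T_{h_\alpha}$ attains this error for any minimizer $\alpha$. If $\mu$ has
no atoms, then the same holds when $\cN$ is replaced by the class of its Gaussian
members.
\end{thm}

\begin{proof}
We have $B_0(h)=\norm{(1-h)\varphi(b)}_\infty$. Thus
$B_0(h_\alpha)\le\varphi(\alpha)$ and $e(T_{h_\alpha},\Hp)^2\le\cP(\alpha)$.
Conversely, let $h$ be a minimizer in Proposition~\ref{prop:mixed}, and write
$B_0(h)=\varphi(\alpha)$ with $\alpha\in[0,\bar b]$. Then $h\ge h_\alpha$
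almost everywhere, and so $\cP(\alpha)\le e^*(\varphi,\delta)^2$.

For the last assertion we use Gaussian priors, as in~\cite{Pinsker}.
Non-Gaussian noise entered only through~\eqref{eq:claim}, which for
$\varepsilon=0$ reads
\begin{equation}\label{eq:claim0}
 \int\frac{\sigma^2f^2}{\sigma^2+f^2}\,d\mu\le c,\qquad 0\le f\in\Hp .
\end{equation}
It suffices to prove~\eqref{eq:claim0} when $c$ bounds the mean squared error
of some method $T$ on $\Hp$ for all Gaussian $\xi\in\cN$. We may assume that
$\norm{Tg}\le R:=\varphi(\bar b)$ for all $g$, because projection onto this
ball does not increase the error on $\Hp$.

Let $0<\lambda<1$ and $\eta>0$. As in Lemma~\ref{lem:two}, choose $f_0$ with
$\lambda^2f\le f_0\le\lambda f$ such that $\tau:=f_0/\sigma$ is constant on the
cells of a countable refinement $(S_i)$ of $\Pi$. Since there are no atoms, we
can refine further to achieve
$a_i:=\int_{S_i}f_0^2\varphi(b)^{-2}d\mu\le\eta$ for all $i$. Let $x$ and $\xi$
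take the values $x_i$ and $\xi_i$ on $S_i$, all independent and standard normal.
Then $xf_0\in\Hp$ if $Q:=\sum a_ix_i^2\le1$, and $\norm{xf_0}^2\le R^2Q$.

The data for the solution $xf_0$ are $\delta(\tau x+\xi)$. Given all the
variables $\tau_ix_i+\xi_i$, the variance of $x_i$ is $(1+\tau_i^2)^{-1}$. Hence
\begin{align*}
 \lambda^4\int\frac{\sigma^2f^2}{\sigma^2+f^2}\,d\mu
 &\le\int\frac{f_0^2}{1+\tau^2}\,d\mu
 \le\E\norm{T(bxf_0+\delta\xi)-xf_0}^2\\
 &\le c+4R^2\,\E\big[Q\chi_{\set{Q>1}}\big].
\end{align*}
Since $\E Q\le\lambda^2<1$ and $\operatorname{Var}Q=2\sum a_i^2\le2\eta$, the
last term tends to zero with $\eta$, by the inequalities of Cauchy--Schwarz and
Chebyshev. Letting $\lambda\to1$ gives~\eqref{eq:claim0}.
\end{proof}

To compare this with the Fact, let
$\alpha_*:=\inf\set{\alpha>0:\ \delta D(\alpha)\le\varphi(\alpha)}$. This is the
solution of $\varphi(\alpha)=\delta D(\alpha)$ whenever one exists.

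\begin{cor}\label{cor:order}
We have
\[
 \varphi(\alpha_*)/\sqrt2\le e^*(\varphi,\delta)\le\sqrt2\,\varphi(\alpha_*).
\]
In particular, $e^*(\varphi,\delta)\to0$ as $\delta\to0$ if and only if $b$
vanishes at infinity.
\end{cor}

\begin{proof}
By right continuity, $\delta D(\alpha_*)\le\varphi(\alpha_*)$, so that
$\cP(\alpha_*)\le2\varphi(\alpha_*)^2$. Let $0<\beta<\alpha_*$. Then
$\delta D(\beta)>\varphi(\beta)$. For $\alpha<\beta$ we restrict the integral in
$\cP(\alpha)$ to $\set{b>\beta}$ and find
\[
 \cP(\alpha)\ge\varphi(\alpha)^2+(\varphi(\beta)-\varphi(\alpha))^2
 \ge\varphi(\beta)^2/2 .
\]
For $\alpha\ge\beta$ we have $\cP(\alpha)\ge\varphi(\beta)^2$. Let
$\beta\to\alpha_*$. Finally, $\alpha_*\to0$ as $\delta\to0$ exactly when $D$ is
finite on $(0,\infty)$.
\end{proof}

Since $C_0\ge1$, the minimax error is at most half of the bound~\eqref{eq:MNH}.
The corollary also shows that this bound has the right order, and that the
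assumption on $b$ in the Fact is necessary for uniform convergence of any method.

\subsection{Error under unknown smoothness}

The optimal filter depends on $\varphi$. The next result compares an arbitrary
method with a single linear one on all smoothness classes at the same time.

\begin{thm}\label{thm:domination}
Let $\delta>0$, and let $T$ be any method.
\begin{enumerate}
\item[(i)] There is $h\in\cK$ such that $e(T_h,\cF)\le\sqrt2\,e(T,\cF)$ for
every solid set $\cF\subset L^2$.
\item[(ii)] There is $\alpha\in[0,\bar b]$ such that
\begin{equation}\label{eq:domination}
 \lr{\varphi(\alpha)^2+\delta^2D(\alpha)^2}^{1/2}\le2\,e(T,\Hp)
\end{equation}
for every index function $\varphi$.
\end{enumerate}
If $0<D(\beta)<\infty$ for some $\beta$, then there is a method for which
{\rm(ii)} fails with every factor smaller than $2$.
\end{thm}

\begin{proof}
We may assume that $e(T,0)<\infty$, since solid sets contain $0$. Put
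$\bar e(f):=\sup_{\abs{f'}\le\abs f}e(T,f')$. We first construct $h\in\cK$ with
\begin{equation}\label{eq:key}
 L_f(h):=\int\big[(1-h)f^2+h\sigma^2\big]\,d\mu\le2\,\bar e(f)^2,
 \qquad f\in L^2 .
\end{equation}
Take $f_1,\dots,f_n$ with $\bar e(f_i)<\infty$ and a probability vector $\pi$,
and put $m:=\sum\pi_if_i^2$. Let $I$ have the law $\pi$, let $\rho$ be an
independent random sign, and set
\[
 F:=\rho\,f_I\,\frac{\sigma}{\max\set{\sigma,\sqrt m}} .
\]
Then $\abs F\le\abs{f_I}$ and $\E F(s)^2=\min\set{m(s),\sigma(s)^2}$. Take an
independent copy $F'$ of $F$ and a further independent random sign $\rho'$. The
process
\[
 \xi:=F'/\sigma+\rho'\,(1-m/\sigma^2)_+^{1/2}
\]
belongs to $\cN$ and is independent of $(I,\rho)$. The data $bF+\delta\xi$ have
the form required in Lemma~\ref{lem:swap}. Thus
\begin{align*}
 2\sum\pi_i\bar e(f_i)^2&\ge2\,\E\norm{T(bF+\delta\xi)-F}^2\\
 &\ge\int\min\set{m,\sigma^2}\,d\mu=\min_{h\in\cK}\sum\pi_iL_{f_i}(h).
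\end{align*}
Lemma~\ref{lem:dual} now gives~\eqref{eq:key}. Since $h^2\le h$ and
$(1-h)^2\le1-h$, assertion~(i) follows from~\eqref{eq:linear}.

Taking the supremum over $\Hp$ in~\eqref{eq:key} yields
\[
 \norm{(1-h)\varphi(b)^2}_\infty+\int h\sigma^2\,d\mu\le2\,e(T,\Hp)^2 .
\]
Let $\alpha$ be the essential supremum of $b$ on $\set{h<1/2}$, with $\alpha=0$
if this set is null. It does not depend on $\varphi$. The first term above is at
least $\varphi(\alpha)^2/2$. The second is at least $\delta^2D(\alpha)^2/2$,
because $h\ge1/2$ almost everywhere on $\set{b>\alpha}$. This proves~(ii).

For sharpness take $T=T_h$ with $h=\frac12\chi_{\set{b>\beta}}$. Then
\[
 e(T,\Hp)^2\le\max\set{\varphi(\beta),\varphi(\bar b)/2}^2+\delta^2D(\beta)^2/4 .
\]
Suppose that~\eqref{eq:domination} holds for some $\alpha$ and all $\varphi$
with a factor $0<C<2$. Replace $\varphi$ by $t\varphi$. Letting $t\to0$ gives
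$D(\alpha)<D(\beta)$, so $\alpha>\beta$. Letting $t\to\infty$ gives
$\varphi(\alpha)\le C\max\set{\varphi(\beta),\varphi(\bar b)/2}$. This is false
for a piecewise linear index function with $\varphi(\beta)\le1/2$,
$\varphi(\alpha)=1$ and $\varphi(\bar b)<2/C$.
\end{proof}

Consequently, a family of index functions admits a simultaneously order optimal
method if and only if one a priori choice $\alpha(\delta)$ makes spectral
cut-off order optimal for all of them. We spell this out for
\begin{equation}\label{eq:moderate}
 D(\alpha)\asymp\alpha^{-\gamma}\quad\text{as }\alpha\to0,\qquad\gamma>0 .
\end{equation}
By Corollary~\ref{cor:order}, the minimax rate on $H_p$ is then
$\delta^{p/(p+\gamma)}$.

\begin{cor}\label{cor:noadapt}
Assume~\eqref{eq:moderate}, and let the methods $T_\delta$ satisfy
$e(T_\delta,H_{p_0})=O(\delta^{p_0/(p_0+\gamma)})$ for one $p_0>0$. Then
\[
 e(T_\delta,H_p)\gtrsim\delta^{\min\set{p,p_0}/(p_0+\gamma)},\qquad p>0 .
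\]
Hence they are order optimal for no $p\ne p_0$.
\end{cor}

\begin{proof}
For $\varphi(t)=t^{p_0}$, inequality~\eqref{eq:domination} forces
$\alpha\asymp\delta^{1/(p_0+\gamma)}$. Insert this $\alpha$
into~\eqref{eq:domination} for $\varphi(t)=t^p$.
\end{proof}

\subsection{Error under moment conditions}

We now ask what changes if more is known about the tails of the noise. In this
subsection $b$ vanishes at infinity. Let $\psi\colon[0,\infty)\to[0,\infty)$ be
convex with $\psi(0)=0$ and $\psi(1)=1$. Then $\psi(x)$ and $\psi(x)/x$ are
non-decreasing. Fix $M\ge2$, and let $e_\psi$ denote the error with $\cN$
replaced by
\[
 \cN_\psi:=\set{\xi\in\cN:\ \E\psi(\xi_s^2/M^2)\le1\text{ for all }s}.
\]
The choice $\psi(x)=x^{q/2}$, $q\ge2$, bounds the $q$th moments, and $q=2$ gives
$\cN$ itself. The choice $\psi(x)=(\exp(x)-1)/(\exp(1)-1)$ gives sub-Gaussian
noise, including all Gaussian members of $\cN$.

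\begin{de}[admissible thresholds]
Put $G(k):=k^2/\psi(k^2)$ for $1\le k<\infty$, and $G(\infty):=0$. A
non-decreasing sequence $\kappa=(\kappa_j)_{j\ge0}$ in $[1,\infty]$ is admissible
if $\sum_j4^jG(\kappa_j)\le1$.
\end{de}

For $r>0$ and $j\ge0$ let
\[
 \alpha_j:=\min\set{\alpha\ge0:\ \delta D(\alpha)\le2^jr},\qquad
 \Delta_j:=\set{\alpha_{j+1}<b\le\alpha_j}.
\]
Since $\alpha_j$ decreases to $0$, the sets $\set{b>\alpha_0}$ and $\Delta_j$
partition $S$. Let $P_j$ be the metric projection onto the ball in $L^2$ of
radius $t_j:=2^{j+1}M\kappa_jr$ about $0$. It is the identity if $t_j=\infty$.
With $z:=g/b$ we define
\[
 T_{r,\kappa}\,g:=z\chi_{\set{b>\alpha_0}}
 +\sum_{j\ge0}\big(z\chi_{\Delta_j}-P_j(z\chi_{\Delta_j})\big).
\]
This is blockwise soft thresholding, and it does not use $\varphi$. Blockwise
shrinkage~\cite{CT} and summability conditions on penalties~\cite{BBM} are
familiar tools for upper bounds. We show that these methods exhaust, up to a
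constant, what can be achieved. Put
\[
 W_{r,\kappa}(\varphi):=\sup_{j\ge0}\min\set{\varphi(\alpha_j),\,2^j\kappa_jr}.
\]

\begin{thm}\label{thm:moments}
Let $b$ vanish at infinity, and let $\delta,r>0$.
\begin{enumerate}
\item[(i)] For every admissible $\kappa$ and every index function $\varphi$,
\[
 e_\psi(T_{r,\kappa},\Hp)\le5M\lr{r+W_{r,\kappa}(\varphi)}.
\]
\item[(ii)] For every method $T$ with $e_\psi(T,0)\le r/4$ there is an
admissible $\kappa$ such that, for every index function $\varphi$,
\[
 W_{r,\kappa}(\varphi)\le7\,e_\psi(T,\Hp).
\]
\end{enumerate}
In particular, if $0<e_\psi(T,0)<\infty$, then one of the methods $T_{r,\kappa}$
satisfies $e_\psi(T_{r,\kappa},\Hp)\le55M\,e_\psi(T,\Hp)$ for all $\varphi$.
\end{thm}

\begin{proof}
(i) Let $f=\varphi(b)v$ with $\norm v\le1$, and let $\xi\in\cN_\psi$. Put
$f_j:=f\chi_{\Delta_j}$, $n_j:=\sigma\xi\chi_{\Delta_j}$ and
$W:=W_{r,\kappa}(\varphi)$. The mean squared error on $\set{b>\alpha_0}$ is at
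most $r^2$. On $\Delta_j$ the error is
\[
 (n_j-P_jn_j)+\big(P_jn_j-P_j(f_j+n_j)\big).
\]
Since $P_j$ is non-expansive, its norm is at most
$(\norm{n_j}-t_j)_++\min\set{\norm{f_j},2t_j}$.

Let $Z_j:=\norm{n_j}^2/(2^{j+1}Mr)^2$. This is the integral of $\xi_s^2/M^2$
against a measure of mass at most one, because
$\int_{\Delta_j}\sigma^2d\mu\le4^{j+1}r^2$. Jensen's inequality and $\psi(0)=0$
give $\E\psi(Z_j)\le1$. If $\norm{n_j}>t_j$, then $Z_j>\kappa_j^2$, and so
$Z_j\le G(\kappa_j)\psi(Z_j)$. Therefore
\[
 \sum_j\E(\norm{n_j}-t_j)_+^2\le4M^2r^2\sum_j4^jG(\kappa_j)\le4M^2r^2 .
\]
If $\varphi(\alpha_j)\le W$, then $\norm{f_j}\le W\norm{v\chi_{\Delta_j}}$. For
all other $j$ we have $2t_j\le4MW$. As $t_{j+1}\ge2t_j$, it follows that
\[
 \sum_j\min\set{\norm{f_j},2t_j}^2\le W^2+\tfrac43(4MW)^2\le25M^2W^2 .
\]
Minkowski's inequality bounds the error by $(1+4M^2)^{1/2}r+5MW$, which
proves~(i).

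(ii) As in~\cite{Lepski,BL}, we play the error at one solution against the
error at others. Throughout, $\rho$ is a random sign.

\emph{Step 1: completing the variance.} Let $Y$ be a jointly measurable centered
process, uncorrelated between different cells of $\Pi$, with
$\E\psi(Y_s^2)\le1$. Then $\E Y_s^2\le2$, since $x\le1+\psi(x)$. Let an
independent fair coin decide whether $\xi_s=Y_s$ for all $s$, or
$\xi_s=\rho_s(2-\E Y_s^2)^{1/2}$ for all $s$. Then $\xi\in\cN_\psi$, and hence
\begin{equation}\label{eq:topup}
 \E\norm{T(bf+\delta Y)-f}^2\le2\,e_\psi(T,f)^2,\qquad f\in L^2 .
\end{equation}

\emph{Step 2: test functions.} Let $\alpha_j>0$. By the definition of
$\alpha_j$ and the finiteness of $D$,
\[
 \int_{\set{b>\alpha_j}}\sigma^2\,d\mu\le4^jr^2
 \le\int_{\set{b\ge\alpha_j}}\sigma^2\,d\mu<\infty .
\]
Choose $c_j\in[0,1]$ such that
$u_j:=\chi_{\set{b>\alpha_j}}+c_j\chi_{\set{b=\alpha_j}}$ satisfies
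$\int u_j\sigma^2d\mu=4^jr^2$. These functions increase with $j$. Put
$u_{-1}:=0$, $w_j:=u_j-u_{j-1}$ and $d_j:=\sigma\sqrt{w_j}$. Then
\[
 \sum_jw_j\le1,\qquad\tfrac34\,4^jr^2\le\norm{d_j}^2\le4^jr^2 .
\]
Since $d_j$ vanishes on $\set{b<\alpha_j}$, we also have
\begin{equation}\label{eq:member}
 k\rho d_j\in\Hp\qquad\text{if }0\le k2^jr\le\varphi(\alpha_j).
\end{equation}
Let $k_j$ be the least $k\in\set{1,2,4,\dots}$ with
\[
 \E\norm{T(bk\rho d_j)}^2\ge k^2\norm{d_j}^2/4 .
\]
Put $k_j:=\infty$ if there is no such $k$ or if $\alpha_j=0$. Finally, let
$\kappa_j:=\min_{i\ge j}k_i$.

\emph{Step 3: admissibility.} Let $J$ be a finite set of indices with
$k_j<\infty$, and put
\[
 \pi_j:=\frac1{\psi(k_j^2)},\qquad
 \Lambda:=\max\Big\{1,\sum_{j\in J}\pi_j\Big\},\qquad
 K:=\sum_{j\in J}4^jG(k_j).
\]
Independently of $\rho$, select $j\in J$ with probability $\pi_j/\Lambda$ and
set $Y:=k_j\rho\sqrt{w_j}$. With the remaining probability set $Y:=0$. By
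convexity, $\E\psi(Y_s^2)\le\sum_J\pi_jw_j(s)\psi(k_j^2)\le1$. Note that
$\delta Y=bk_j\rho d_j$ when $j$ is selected. Thus~\eqref{eq:topup} with $f=0$
gives
\[
 \frac{r^2}8\ge\E\norm{T(\delta Y)}^2
 \ge\sum_{j\in J}\frac{\pi_j}\Lambda\,\frac{k_j^2\norm{d_j}^2}4
 \ge\frac{3r^2}{16}\,\frac K\Lambda .
\]
So $K\le2\Lambda/3$. Since $K\ge\sum_J\pi_j$, this forces $\Lambda=1$ and
$K\le2/3$. As $J$ was arbitrary and $G(\kappa_j)\le\sum_{i\ge j}G(k_i)$, we obtain
\[
 \sum_j4^jG(\kappa_j)\le\frac43\sum_i4^iG(k_i)\le\frac89 .
\]

\emph{Step 4: the lower bound.} Fix $\varphi$ and $j$, and put
$x:=\min\set{\varphi(\alpha_j),2^j\kappa_jr}$. We may assume that $x>0$, so that
$\alpha_j>0$.

If $x\le2^jr$, take $k:=x/(2^jr)$ and $F:=k\rho d_j$, which lies in $\Hp$
by~\eqref{eq:member}. For an independent copy $F'$, the process $Y:=F'/\sigma$
is bounded by one. Hence~\eqref{eq:topup} and Lemma~\ref{lem:swap} give
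\[
 2\,e_\psi(T,\Hp)^2\ge k^2\norm{d_j}^2/2\ge3x^2/8 .
\]
If $x>2^jr$, choose $k\in\set{1,2,4,\dots}$ with $k2^jr<x\le2k2^jr$. Again
$F:=k\rho d_j\in\Hp$. Moreover $k<\kappa_j\le k_j$, so that
$\E\norm{T(bF)}^2<k^2\norm{d_j}^2/4$. Now~\eqref{eq:topup} with $Y=0$ and the
triangle inequality give
\[
 2\,e_\psi(T,\Hp)^2\ge\E\norm{T(bF)-F}^2\ge k^2\norm{d_j}^2/4\ge3x^2/64 .
\]
In both cases $x\le7e_\psi(T,\Hp)$, which proves~(ii).

For the last assertion take $r:=4e_\psi(T,0)\le4e_\psi(T,\Hp)$.
\end{proof}

The theorem gives the price of adaptation as a function of the number of bounded
moments.

\begin{cor}\label{cor:price}
Assume~\eqref{eq:moderate}, and let $0<p<p_0$. Among all families of methods
with $e_\psi(T_\delta,H_{p_0})=O(\delta^{p_0/(p_0+\gamma)})$, the best possible
order of $e_\psi(T_\delta,H_p)$ is
\[
 \delta^{\frac p{p_0+\gamma}\cdot\frac{p_0+\vartheta\gamma}{p+\vartheta\gamma}},
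 \quad\vartheta:=\frac q{q-2},\qquad\text{if }\psi(x)=x^{q/2},\ q>2 .
\]
For sub-Gaussian noise it is
$\big(\delta\sqrt{\log(1/\delta)}\,\big)^{p/(p+\gamma)}$.
\end{cor}

\begin{proof}
Put $a:=\delta^{1/(p_0+\gamma)}$ and $r:=Ca^{p_0}$. For small $\delta$ we have
$\alpha_j\asymp a2^{-j/\gamma}$, uniformly in $j$. Any given family as in the
statement satisfies the hypothesis of Theorem~\ref{thm:moments}(ii) if $C$ is
large. Conversely, all methods $T_{r,\kappa}$ have the required rate on $H_{p_0}$,
because $W_{r,\kappa}(t^{p_0})\le\alpha_0^{p_0}\lesssim r$. It remains to find
the order of $\inf_\kappa W_{r,\kappa}(t^p)$.

Let $m_j:=2^{2j/(q-2)}$ in the first case and $m_j:=\sqrt{j+1}$ in the second.
Admissibility implies $G(\kappa_j)\le4^{-j}$, and hence $\kappa_j\gtrsim m_j$.
On the other hand, the sequence equal to $C'm_J$ for $j\le J$ and to $\infty$ for
$j>J$ is admissible, with a constant $C'$ independent of $J$. Choose $J$ with
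$2^Jm_Jr\asymp\alpha_J^p$, which is possible since $r=o(\alpha_0^p)$. The two
observations show that the infimum is of order $\alpha_J^p\gtrsim r$.

In the first case $2^Jm_J=2^{J\vartheta}$, which gives
$\alpha_J\asymp a^{(p_0+\vartheta\gamma)/(p+\vartheta\gamma)}$. In the second
case $J\asymp\log(1/\delta)$ and $\alpha_J^{p+\gamma}\asymp\delta\sqrt J$.
\end{proof}

The exponent tends to $p/(p_0+\gamma)$ as $q\to2$, in agreement with
Corollary~\ref{cor:noadapt}, and to $p/(p+\gamma)$ as $q\to\infty$. For every
finite $q$, adaptation costs a power of $\delta$.

\begin{rem}
The lower bounds concern the worst case over a class of noise, which is the sense
in which the Fact holds. They make no claim about one prescribed law of the
noise. We do not know the best constant in Theorem~\ref{thm:domination}(i), and
the constants in Theorem~\ref{thm:moments} have not been optimized.
\end{rem}

\section{Operator equations in Hilbert space}\label{sec:op-eqns}

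We return to the examples considered in~\cite{MNH}. In each of them the noise
is specified after the transformation to the form~\eqref{eq:model}.

\begin{xmpl}[compact operator]
Let $A$ have the eigenvalues $b_j$, let $\mu$ be the counting measure on
$\mathbb N$, and let $\Pi$ be the partition into points. For noise with identity
covariance, Theorem~\ref{thm:exact} gives
\[
 e^*(\varphi,\delta)^2=\min_\alpha\Big\{\varphi(\alpha)^2+\delta^2
 \sum_{b_j>\alpha}b_j^{-2}
 \Big(1-\frac{\varphi(\alpha)}{\varphi(b_j)}\Big)^2\Big\},
\]
whatever the decay of the eigenvalues. The proof of Lemma~\ref{lem:two} shows
that this remains true if the coordinates of the noise must be independent. If
$b_j\asymp j^{-\nu}$, then~\eqref{eq:moderate} holds with $\gamma=1+1/(2\nu)$. By
Corollaries~\ref{cor:noadapt} and~\ref{cor:price}, the cost-free adaptation
of~\cite{CT,LW} does not extend uniformly to uncorrelated noise, even with
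sub-Gaussian coordinates.
\end{xmpl}

\subsection{Deconvolution}

The Hartley transform $x\mapsto\operatorname{Re}\hat x-\operatorname{Im}\hat x$
is unitary on the real space $L^2(\R^d)$. It turns convolution with an even real
kernel into multiplication by its Fourier multiplier. The Lebesgue measure has no
atoms, so the last assertion of Theorem~\ref{thm:exact} applies.

For the kernel $\frac12\exp(-\abs t)$ on $\R$ we have $b(s)=(1+s^2)^{-1}$ and
$D(\alpha)^2\sim\frac25\alpha^{-5/2}$. The index function $\varphi(t)=t$
describes the condition $\norm{x-x''}\le1$. Writing $\alpha=(1+N^2)^{-1}$, we find
\[
 \int\frac{h_\alpha^2}{b^2}\,ds=\alpha^2\int_{-N}^N(1+s^2)^2(N^2-s^2)^2\,ds .
\]
Hence, for every $\delta>0$,
\[
 e^*(\varphi,\delta)^2=\min_{N\ge0}
 \frac{1+\frac{16}{315}\delta^2N^5(21+6N^2+N^4)}{(1+N^2)^2}.
\]
As $\delta\to0$ this is asymptotic to $\frac95(4\delta^2/63)^{4/9}$. The square
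of~\eqref{eq:MNH}, with $C_0=C_\varphi=1$, is asymptotic to
$8(2\delta^2/5)^{4/9}$, which is about ten times larger.

\subsection{Final value problem}

Recovering $u(\cdot,0)$ from $u(\cdot,1)$ for the heat equation
$\partial_tu=\Delta u$ on $\R^d$ leads to $b(s)=\exp(-\abs s^2)$. Polar
coordinates give $D(\alpha)\asymp\alpha^{-1}\log^{(d-2)/4}(1/\alpha)$. By
Corollary~\ref{cor:order}, the minimax error on $H_p$ is of order
\[
 \big(\delta\log^{(d-2)/4}(1/\delta)\big)^{p/(p+1)} .
\]
If a family of methods attains this order, then the parameter
in~\eqref{eq:domination} satisfies
$\alpha^{p+1}\asymp\delta\log^{(d-2)/4}(1/\delta)$. This cannot hold for two
values of $p$, so no family is order optimal for two of them.

For logarithmic smoothness, $\varphi(t)=(1+\log(1/t))^{-p}$ on $(0,1]$, the
minimax error is of order $\log^{-p}(1/\delta)$. Here the single a priori choice
$\alpha=\sqrt\delta$ makes spectral cut-off order optimal for all $p>0$.

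\end{document}
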